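\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{\bf Sharp Off-Diagonal Decay for Matrix Dyson Equation and Random Matrices with Long-Range Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Matrix Dyson Equation $-M^{-1}=z-A+\cS(M)$ when the entries of $A$ and $N\cS$ decay with the distance between indices in $\{1,\ldots,N\}$ according to a profile $\phi$. For a doubling profile decreasing to zero, we show that all bounded solutions inherit the decay $\phi$, uniformly in $N$, if and only if $\sum_r\phi(r)<\infty$. For $\phi(r)=(1+r)^{-s}$ this means $s>1$, while earlier results assume $s>2$. For exponential profiles and $A=0$ we find the exact large $N$ radius beyond which the Laurent series of $M$ is guaranteed to have a prescribed decay rate. Under the usual symmetry and positivity assumptions we also prove exponential decay everywhere outside the self-consistent spectrum, with a rate of optimal order. Finally, for centered Hermitian random matrices whose cumulants have tree decay with exponent $s>1$, we prove the isotropic global law. If the constants in the bounds on the $k$-th cumulants grow at most like a power of $k!$, the whole spectrum approaches the self-consistent one. Both statements fail for $s=1$.
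\end{abstract}

\section{Introduction}

The resolvent of a large Wigner matrix is close to a multiple of the identity. If the entries are independent and centered but have different variances, it is still close to a diagonal matrix. Once the entries are correlated, the off-diagonal part of the resolvent survives in the limit. It is described by the Matrix Dyson Equation (MDE)
\begin{equation}\label{eq:MDE}
-M^{-1}=z-A+\cS(M),
\end{equation}
where $A$ is the mean of the $N\times N$ random matrix, $H$ is its centered part and $\cS(B)=\E HBH$. The question of this paper is how much of the decay of correlations is passed on to the entries of $M$.

Ajanki, Erd\H{o}s and Kr\"uger treated translation invariant correlations in \cite{AEK16}. In \cite[Theorem 2.5]{AEK19} they considered flat operators $\cS$ that decay faster than any power. They proved that $M$ decays faster than any power, up to a term of order $1/N$, in the bulk of the self-consistent spectrum and away from this spectrum. Adhikari and Che \cite[Proposition 3.3]{AC} assumed power decay with exponent $s>2$ and obtained every exponent smaller than $s$ when $M$ and $M^{-1}$ are bounded. Dubova \cite[Theorem 2.1]{D} assumed $A=0$ and exponential decay on a length scale $l$. Using a Laurent series indexed by trees, she proved that $M$ decays on the scale $(1+\varepsilon)l$ for $|z|^2>R(l,\varepsilon)$, with $R(l,\varepsilon)$ of order $\varepsilon^{-2}$.

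The first part of the paper gives sharp versions of these statements for the metric $|x-y|$ used in \cite{D}. (The more general pseudometrics of \cite{AEK19} are not considered here.) Theorem \ref{thm:main} needs no flatness and applies at every $z$ where $M$ is bounded. It covers exponential decay, and it transfers stretched exponential decay and power decay with any exponent $s>1$ to $M$ without loss. The condition $s>1$ is necessary. Since the entries of $H$ form a two-dimensional array, it allows correlations that are not summable. The main difficulty is that a norm bound on $M$ only gives $|\cS(M)_{xy}|\le C|x-y|^{1/2-s}$. For $s\le 3/2$ this is too weak for the theorems on inverses of matrices with summable off-diagonal decay. We first control $M$ in an averaged seminorm and only then pass to single entries. For exponential decay we also find the best possible $R(l,\varepsilon)$ for large $N$ (Theorem \ref{thm:radius}) and the optimal order of the rate near the self-consistent spectrum (Theorem \ref{thm:rate}).

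The second part concerns random matrices. Convergence of the expected eigenvalue distribution was proved by the moment method in \cite[Theorem 2.2]{D} for exponentially decaying cumulants. For power decay with $s>2$, Reker \cite{R} proved that $\|H\|\le N^{\varepsilon}$ with high probability. Local laws and absence of outliers are known for $s>2$ under further independence and nondegeneracy conditions \cite{EHR}, see also \cite{EKS}. The location of the spectrum is also known for large classes of Gaussian matrices \cite{BBH}, of sums of independent matrices \cite{BH}, and of functions of an i.i.d.\ field with exponentially decaying dependence \cite{BDM}. Transitions caused by slow decay have been observed in particular models \cite{HK,SM}. Theorem \ref{thm:random} is a result on the global scale only, but it assumes nothing besides bounds on cumulants and holds down to the sharp exponent $s>1$.

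\section{Main results}

\subsection{Decay profiles}

Let $[N]=\{1,\ldots,N\}$. For $B\in\mathbb{C}^{N\times N}$ we write $\|B\|$ for the operator norm, $\|B\|_{\HS}=(\Tr B^*B)^{1/2}$ and $\langle B\rangle=\frac1N\Tr B$. The matrix with entries $|B_{xy}|$ is denoted by $|B|$, and $\preceq$ means entrywise inequality. As in \cite{D}, the entries of a linear operator $\cS$ and the distance between index pairs are given by
\[
\cS(B)_{xy}=\sum_{u,v=1}^N\cS_{xu,vy}B_{uv},\qquad
\rho(xu,vy)=\min\{|x-y|+|u-v|,\ |x-v|+|u-y|\}.
\]

A \textit{profile} is a nonincreasing function $\phi:[0,\infty)\to(0,\infty)$ that tends to zero. It is \textit{summable} if $\Phi:=\sum_{n\in\mathbb{Z}}\phi(|n|)<\infty$; in this case $r\phi(r)\to0$. It is \textit{doubling} if $\phi(r)\le D\phi(2r+1)$ for some $D$ and all $r\ge0$. We say that $(A,\cS)$ \textit{has decay} $\phi$ if
\[
|A_{xy}|\le\phi(|x-y|),\qquad |\cS_{xu,vy}|\le\frac1N\phi\bigl(\rho(xu,vy)\bigr)
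\]
for all indices. The hypothesis of \cite[Theorem 2.1]{D} is the case $A=0$, $\phi(r)=ce^{-r/l}$.

Following \cite{AEK19}, we call $(A,\cS)$ a \textit{data pair} if $A=A^*$ and $\cS$ is self-adjoint and preserves positive semidefiniteness. Every \textit{covariance operator} $\cS(B)=\E HBH$, with $H$ Hermitian and centered, has these properties. The operator $\cS$ is \textit{flat} if $p\langle B\rangle\le\cS(B)\le p^{-1}\langle B\rangle$ for all $B\ge0$, with $p>0$ independent of $N$.

For a data pair and $\im z>0$, equation (\ref{eq:MDE}) has exactly one solution with $\im M>0$ \cite{HRS}. By \cite[Proposition 2.1]{AEK19} it equals
\begin{equation}\label{eq:V}
M(z)=\int_{\mathbb{R}}\frac{V(\dd\tau)}{\tau-z},
\end{equation}
where $V$ is a positive matrix-valued measure with $V(\mathbb{R})=I$. Its support $\Sigma$, the \textit{self-consistent spectrum}, lies in $\{|\tau|\le\|A\|+2\|\cS\|^{1/2}\}$. Formula (\ref{eq:V}) continues the solution to $\mathbb{C}\setminus\Sigma$, and $\|M(z)\|\le1/\dist(z,\Sigma)$. Since $\rho(xu,uy)=|x-y|$, a data pair with summable decay $\phi$ satisfies $\|\cS\|=\|\cS(I)\|\le\Phi$.

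For $A=0$ and any $\cS$, the Laurent series of \cite{D} is
\begin{equation}\label{eq:Laurent}
-\sum_{k=0}^\infty C_kz^{-2k-1},\qquad C_0=I,\quad C_k=\sum_{m=0}^{k-1}C_{k-1-m}\cS(C_m).
\end{equation}
The recursion shows that its sum solves (\ref{eq:MDE}) wherever it converges absolutely. For a data pair with $A=0$, put $V_n=\int\tau^nV(\dd\tau)$. Expanding (\ref{eq:MDE}) at infinity gives $V_{2k}=C_k$ and $V_{2k+1}=0$.

\subsection{Solution of MDE}

The three theorems below are proved in Section \ref{sec:MDE}. The first is our main result.

\begin{thm}\label{thm:main}
Let $\psi$ be a doubling profile.
\begin{enumerate}
\item[(a)] If $\psi$ is summable, then for every $K>0$ there are $C,\gamma>0$, depending only on $\psi$ and $K$, with the following property. Let $g:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $g(0)=0$, and let $(A,\cS)$ have decay $\psi e^{-g}$. Then for any $N$ and $z\in\mathbb{C}$, every solution of (\ref{eq:MDE}) with $\|M\|\le K$ satisfies
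\begin{equation}\label{eq:main}
|M_{xy}|\le C\psi(r)e^{-\min\{g(r),\gamma r\}},\qquad r=|x-y|.
\end{equation}
\item[(b)] If $\psi$ is not summable, then (a) fails with $g=0$ and $K=1$. More precisely, there are flat covariance operators $\cS^{(N)}$ with decay $\psi$ such that for $A=0$
\[
\sup_N\frac{|M_{1N}(i)|}{\psi(N-1)}=\infty.
\]
\end{enumerate}
\end{thm}

If $g(r)=o(r)$, then $\min\{g(r),\gamma r\}-g(r)$ is bounded, so $M$ has the same profile as the data up to a constant factor. This covers $(1+r)^{-s}$ for $s>1$ and $(1+r)^{-s}e^{-r^\beta}$ for $s>1$, $0<\beta<1$. The bound on $\|M\|$ cannot be dropped, because (\ref{eq:main}) implies such a bound. For a data pair it holds whenever $\dist(z,\Sigma)\ge1/K$. If $\cS$ is flat, it also holds in the bulk up to the real axis \cite[Section 4]{AEK19}.

Now let $\phi(r)=ce^{-r/l}$. Put $a=1/l$ and define
\[
F(\gamma)=\frac{c\sinh^2a}{(\cosh a-\cosh\gamma)\sinh\gamma},\qquad
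R_*(l,\varepsilon)=\min\Bigl\{F(\gamma)\Bigm|\frac{a}{1+\varepsilon}\le\gamma<a\Bigr\}.
\]
Note that $R_*(l,\varepsilon)\sim cl/\varepsilon$ as $\varepsilon\to0$.

\begin{thm}\label{thm:radius}
Let $A=0$ and $c,l,\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $R>R_*(l,\varepsilon)$, there are $C$ and $N_0$ such that for $N\ge N_0$ and every $\cS$ with decay $ce^{-r/l}$
\begin{equation}\label{eq:radius}
\sum_{k=0}^\infty R^{-k}|(C_k)_{xy}|\le Ce^{-\frac{|x-y|}{(1+\varepsilon)l}},\qquad x,y\in[N].
\end{equation}
Thus for $|z|^2>R$ the series (\ref{eq:Laurent}) converges to a solution of MDE that decays on the scale $(1+\varepsilon)l$. For a data pair this solution is $M(z)$.
\item[(b)] There are covariance operators $\cS^{(N)}$ with decay $ce^{-r/l}$ and $C_k\succeq0$ such that, for any $0<R<R_*(l,\varepsilon)$ and any $C$, (\ref{eq:radius}) fails for all large $N$.
\end{enumerate}
\end{thm}

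\begin{thm}\label{thm:rate}
Let $c,l>0$ and $d(z)=\min\{1,\dist(z,\Sigma)\}$.
\begin{enumerate}
\item[(a)] There are $C,\gamma>0$, depending only on $c$ and $l$, such that for every data pair with decay $ce^{-r/l}$ and every $z\notin\Sigma$
\[
|M_{xy}(z)|\le\frac{C}{d(z)}e^{-\gamma d(z)|x-y|}.
\]
\item[(b)] There are flat covariance operators $\cS^{(N)}$ with decay $ce^{-r/l}$, indices $x_N$ and constants $E\in\mathbb{R}$, $C'>0$ such that for $A=0$, all small $\eta>0$ and all integers $r\ge0$
\[
\lim_{N\to\infty}|M_{x_N,x_N+r}(E+i\eta)|\ge\frac1{C'}e^{-C'\eta r}.
\]
\end{enumerate}
\end{thm}

Since $d(E+i\eta)\ge\eta$, part (b) shows that the linear dependence of the rate on $d(z)$ is optimal.

\subsection{Random matrices with slowly decaying correlations}

For each $N$ let $H=N^{-1/2}W$, where $W=(w_\alpha)_{\alpha\in[N]^2}$ is a Hermitian random matrix. We make the following assumptions, in which the profile $\phi$ and the constants $c_k$ do not depend on $N$.
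\begin{enumerate}
\item[(A)] (Moments) The entries are centered and have finite moments of all orders.
\item[(B)] (Tree decay of the cumulants) For all $k\ge2$ and $\alpha_1,\ldots,\alpha_k\in[N]^2$
\[
|\kappa(w_{\alpha_1},\ldots,w_{\alpha_k})|\le c_k\max_\Gamma\prod_{\{i,j\}\in E(\Gamma)}\phi\bigl(\rho(\alpha_i,\alpha_j)\bigr),
\]
where $c_2=1$ and $\Gamma$ runs over the trees with vertex set $[k]$.
\end{enumerate}
The matrices of \cite{D} satisfy (B) with $\phi(r)=ce^{-r/l}$ and $c_k=1$. Let $M$, $V$ and $\Sigma$ correspond to $A=0$ and $\cS(B)=\E HBH$. This data pair has decay $\phi$.

\begin{thm}\label{thm:random}
Assume (A) and (B) with a summable profile $\phi$.
\begin{enumerate}
\item[(a)] For every bounded continuous function $f$ on $\mathbb{R}$
\[
\lim_{N\to\infty}\ \sup_{\|\bu\|=\|\bv\|=1}\E\Bigl|\bu^*\Bigl(f(H)-\int f\,\dd V\Bigr)\bv\Bigr|=0.
\]
In particular, $\E|\langle(H-z)^{-1}\rangle-\langle M(z)\rangle|\to0$ for every fixed $z$ with $\im z>0$.
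\item[(b)] Suppose also that $\phi(r)=o(r^{-1}\log^{-3}r)$ and $c_k\le k^{bk}$ for some $b$. Then for any $\varepsilon,\nu>0$ and all large $N$
\begin{equation}\label{eq:outliers}
\mathbb{P}\bigl(\spec H\not\subset\Sigma+[-\varepsilon,\varepsilon]\bigr)\le N^{-\nu}.
\end{equation}
Moreover, the Hausdorff distance between $\spec H$ and $\Sigma$ tends to zero in probability, and so does $\|H\|-\max\Sigma$.
\end{enumerate}
\end{thm}

\begin{rem}
Both parts allow $\phi(r)=c(1+r)^{-s}$ with $s>1$. Both fail for $s=1$, by an equicorrelated example like the one in \cite{FH}. Let $H=X+\xi\bu\bu^*$, where $X$ is a GUE matrix, $\xi$ is an independent standard Gaussian variable and $\bu=N^{-1/2}(1,\ldots,1)^T$. Then (B) holds with $\phi(r)=3/(1+r)$. Also $\|\cS\|=2$, so $\Sigma\subset[-2\sqrt2,2\sqrt2]$. With probability bounded away from zero, $\xi>9$ and $\|(H-\xi)\bu\|\le3$. On this event the spectral measure of $H$ at $\bu$ gives mass at most $1/4$ to $[-3,3]$.
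\end{rem}

Theorem \ref{thm:random} is proved in Section \ref{sec:moments}.

\section{Solution of MDE}\label{sec:MDE}

Until the end of the proof of Theorem \ref{thm:main}(a) we work under its assumptions, with $\phi=\psi e^{-g}\le\psi$. All constants, and all thresholds for $N$, depend only on $\psi$ and $K$.

\subsection{Decomposition of the operator $\cS$}

We split $\cS=\cS^d+\cS^c$ into a direct and a cross part, in the terminology of \cite{EKS}. The entry $\cS_{xu,vy}$ is assigned to $\cS^d$ if $\rho(xu,vy)=|x-y|+|u-v|$, and to $\cS^c$ otherwise. Then
\begin{align}
|\cS^d(B)_{xy}|&\le\frac1N\sum_{u,v}\phi(|x-y|+|u-v|)\,|B_{uv}|,\label{eq:direct}\\
|\cS^c(B)_{xy}|&\le\frac1N\sum_{u,v}\phi(|x-v|+|u-y|)\,|B_{uv}|.\label{eq:cross}
\end{align}
Define
\begin{equation}\label{eq:delta}
\Psi(j)=\sum_{r\ge j}\psi(r),\qquad
\delta_N=\frac1N\sum_{|p|,|q|<N}\psi(|p|+|q|)\le\frac4N\sum_{j=0}^{N-1}\Psi(j),
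\end{equation}
and $\omega(t)=\sum_{r\ge1}\psi(r)\min\{1,tr\}$. By summability, $\Psi(j)\to0$, $\delta_N\to0$, and $\omega(t)\to0$ as $t\downarrow0$.

The right-hand side of (\ref{eq:cross}) is at most the convolution on $\mathbb{Z}^2$ of $|B|^T$ with the kernel $N^{-1}\psi(|p|+|q|)$, $|p|,|q|<N$. Young's inequality gives
\begin{equation}\label{eq:crossHS}
\|\cS^c(B)\|_{\HS}\le\delta_N\|B\|_{\HS}.
\end{equation}

\subsection{Averaged summability of the solution}

Off-diagonal decay of $B$ corresponds to smoothness of $\theta\mapsto U_\theta BU_\theta^*$, where $U_\theta=\mathrm{diag}(e^{i\theta x})$; see \cite{GK} for this point of view. We measure the smoothness by the seminorm
\[
\cN(B)=\int_0^\infty\Bigl(\frac1N\sum_{x,y}|e^{i\theta(x-y)}-1|^2|B_{xy}|^2\Bigr)^{1/2}\frac{\dd\theta}{\theta^{3/2}}.
\]
It ignores the diagonal and is monotone in each $|B_{xy}|$. Part (i) of the next lemma is a matrix form of Bernstein's theorem on absolutely convergent Fourier series.

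\begin{lem}\label{lem:N}
With an absolute constant $C$:
\begin{enumerate}
\item[(i)] $\frac1N\sum_{x\ne y}|B_{xy}|\le C\cN(B)$;
\item[(ii)] $\cN(B)\le C\|B\|_{\HS}$;
\item[(iii)] $\cN(B)\le C\sum_{r\ge1}f(r)$ if $|B_{xy}|\le f(|x-y|)$ with $f$ nonincreasing and summable;
\item[(iv)] $\cN(B)\le\|B\|^2\cN(B^{-1})$ if $B$ is invertible.
\end{enumerate}
\end{lem}

\begin{proof}
(i) There are at most $2^{j+1}N$ pairs with $2^j\le|x-y|<2^{j+1}$. For these pairs and $\theta\in[2^{-j-1},2^{-j}]$ we have $|e^{i\theta(x-y)}-1|\ge2\sin\frac14$. By the Cauchy--Schwarz inequality, their contribution to the left-hand side is at most $C2^{j/2}$ times the square root in the definition of $\cN$. The integral of $\theta^{-3/2}$ over this interval is a constant multiple of $2^{j/2}$. It remains to sum over $j\ge0$.

(ii) If $B_{xy}=0$ for $|x-y|>n$, then
\[
\cN(B)\le N^{-1/2}\|B\|_{\HS}\int_0^\infty\min\{2,n\theta\}\frac{\dd\theta}{\theta^{3/2}}=C\sqrt{n/N}\,\|B\|_{\HS}.
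\]
Take $n=N$.

(iii) Let $J_n$ be the indicator matrix of $\{1\le|x-y|\le n\}$. The last display gives $\cN(J_n)\le Cn$. Off the diagonal, $|B|\preceq\sum_{n\ge1}(f(n)-f(n+1))J_n$, and $\sum_nn(f(n)-f(n+1))=\sum_{r\ge1}f(r)$.

(iv) The square root in the definition of $\cN$ equals $N^{-1/2}\|U_\theta BU_\theta^*-B\|_{\HS}$, and
$U_\theta BU_\theta^*-B=U_\theta BU_\theta^*\,(B^{-1}-U_\theta B^{-1}U_\theta^*)\,B$.
\end{proof}

\begin{lem}\label{lem:average}
We have $\Lambda:=\frac1N\sum_{x,y}|M_{xy}|\le C$. Moreover, $\|\cS^c(M)\|_{\HS}\le\varepsilon_N$, where $\varepsilon_N\to0$ depends only on $\psi$ and $K$.
\end{lem}

\begin{proof}
Put $\mu_j=\frac1N\sum_{|u-v|=j}|M_{uv}|$, so that $\mu_j\le2K$ and $\sum_j\mu_j=\Lambda$. Let $n\ge1$ be an integer. By (\ref{eq:direct}), $|\cS^d(M)_{xy}|\le\sum_j\mu_j\psi(|x-y|+j)$. Lemma \ref{lem:N}(iii) gives
\[
\cN(\cS^d(M))\le C\sum_j\mu_j\Psi(j)\le C\bigl(n+\Psi(n)\Lambda\bigr).
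\]

For the cross part, cut the kernel $\psi(|p|+|q|)$ at $|p|+|q|=n$. The inner piece has $\ell^1$-norm at most $Cn^2$, and we combine it with $\|M\|_{\HS}\le K\sqrt N$. The outer piece has squared $\ell^2$-norm at most $\sum_{r\ge n}4r\psi(r)^2\le C\Psi(n)$, and we combine it with $\sum_{u,v}|M_{uv}|=N\Lambda$. Young's inequality yields
\begin{equation}\label{eq:crossM}
\|\cS^c(M)\|_{\HS}\le C\bigl(n^2N^{-1/2}+\Psi(n)^{1/2}\Lambda\bigr).
\end{equation}

Now (\ref{eq:MDE}) and Lemma \ref{lem:N} imply
\[
\Lambda\le K+CK^2\bigl(\cN(A)+\cN(\cS^d(M))+\cN(\cS^c(M))\bigr)\le C\bigl(n^2+\Psi(n)^{1/2}\Lambda\bigr),
\]
with $C$ independent of $n$. Choosing $n$ with $C\Psi(n)^{1/2}\le\frac12$ proves the first claim. The second follows from (\ref{eq:crossM}) with $n=\lceil N^{1/8}\rceil$.
\end{proof}

\subsection{Entrywise decay of the solution}

The next lemma is a known type of Wiener lemma for matrices \cite{J,Sj,Sun}. We include a proof, by Sj\"ostrand's commutator method \cite{Sj}, to make the uniformity in $N$ explicit.

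\begin{lem}\label{lem:Wiener}
Let $B$ be invertible, with $\|B^{-1}\|\le K'$ and $|B_{xy}|\le K'\psi(|x-y|)$ for $x\ne y$. Then $|(B^{-1})_{xy}|\le C\psi(|x-y|)$, where $C$ depends only on $\psi$ and $K'$.
\end{lem}

\begin{proof}
Fix $y$ and an integer $L\ge1$, and let $f=B^{-1}e_y$. The functions $\chi_j(x)=\max\{0,1-|x-y-jL|/L\}$, $j\in\mathbb{Z}$, sum to one. Viewing them as diagonal matrices, we have
\[
B\chi_jf=\delta_{j0}e_y+\sum_i(B\chi_j-\chi_jB)\chi_if.
\]
The commutator has norm at most $2K'\omega(1/L)$ by the Schur test. If $|i-j|\ge3$, its restriction to the support of $\chi_i$ has at most $2L$ nonzero rows and columns, and its entries are bounded by $K'\psi((|i-j|-2)L)$. So the sequence $a_j=\|\chi_jf\|$ satisfies $a\le K'\delta_0+\vartheta*a$, where $\delta_0$ is the unit sequence and
\[
\vartheta(n)=2K'^2\omega(1/L)\ \text{ for }|n|\le2,\qquad
\vartheta(n)=2K'^2L\psi((|n|-2)L)\ \text{ for }|n|\ge3.
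\]
As $\sum_{n\ge1}L\psi(nL)\le L\psi(L)+\Psi(L)\to0$, we can fix $L$ with $\sum_n\vartheta(n)\le\frac12$. Iteration gives $a\le K'\sum_{m\ge0}\vartheta^{*m}$.

By doubling, $\vartheta(n)\le C\psi(|n|)$. If $m$ integers sum to $n$, one of them has modulus at least $|n|/m$. Hence, for $m\ge1$,
\[
\vartheta^{*m}(n)\le Cm2^{-m}\psi(|n|/m)\le Cm2^{-m}D^{\lceil\log_2m\rceil}\psi(|n|),
\]
and therefore $a_j\le C\psi(|j|)$. Given $x$, pick $j$ with $\chi_j(x)\ge\frac12$. Then $|f_x|\le2a_j$ and $|x-y|\le L(|j|+1)$, so doubling gives $|f_x|\le C\psi(|x-y|)$.
\end{proof}

For the counterexamples we use the following operators. Given a matrix $T\ge0$, put
\[
\cS_T(B)=\langle B\rangle T+\langle TB\rangle I.
\]
This is the covariance operator of $N^{-1/2}(T^{1/2}Z+Z^*T^{1/2})$, where $Z$ has independent standard complex Gaussian entries. The entries of $\cS_T$ are $\frac1N(T_{xy}\delta_{uv}+\delta_{xy}T_{vu})$. So it has decay $\phi$ whenever $2|T_{xy}|\le\phi(|x-y|)$. It is flat if $T$ and $T^{-1}$ are bounded uniformly in $N$.

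\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We may assume that $N$ is large, since for bounded $N$ the claim follows from $|M_{xy}|\le K$. Let $h(r)=\min\{g(r),\gamma r\}$, with $\gamma$ chosen below. This function is concave, nondecreasing and zero at the origin, hence subadditive.

We first invert the direct part. Put
\[
B=A-z-\cS^d(M)=M^{-1}+\cS^c(M).
\]
By Lemma \ref{lem:average}, $G=B^{-1}$ exists and $\|G\|\le2K$. By (\ref{eq:direct}), $|B_{xy}|\le(1+\Lambda)\phi(|x-y|)$ for $x\ne y$. Following Combes and Thomas \cite{CT}, fix $y_0$ and conjugate by $\Omega=\mathrm{diag}(e^{h(|x-y_0|)})$. For $r=|x-y|$,
\[
|(\Omega B\Omega^{-1}-B)_{xy}|\le C\psi(r)e^{-g(r)}(e^{h(r)}-1)\le C\psi(r)\min\{1,\gamma r\}.
\]
Thus $\|\Omega B\Omega^{-1}-B\|\le C\omega(\gamma)$. Fix $\gamma$ so that this is at most $1/(4K)$. Then $\Omega B\Omega^{-1}$ has an inverse of norm at most $4K$, and its off-diagonal entries are bounded by $C\psi(r)$. Apply Lemma \ref{lem:Wiener} to it and read off column $y_0$ of the inverse. As $y_0$ is arbitrary,
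\begin{equation}\label{eq:G}
|G_{xy}|\le C\psi(|x-y|)e^{-h(|x-y|)}.
\end{equation}

Next we restore the cross part. For a matrix $X$ put $\tilde X_{xy}=e^{h(|x-y|)}|X_{xy}|$. Let $\|X\|_1$ be the largest row or column sum of $\tilde X$, and let $\|X\|_\psi=\max_{x,y}\tilde X_{xy}/\psi(|x-y|)$. Then $\|X\|\le\|X\|_1\le C\|X\|_\psi$. Since $h$ is subadditive and $h\le g$,
\[
\widetilde{XY}\preceq\tilde X\tilde Y,\qquad
\widetilde{\cS^c(X)}_{xy}\le\frac1N\sum_{u,v}\psi(|x-v|+|u-y|)\tilde X_{uv}.
\]
These inequalities imply
\begin{align}
\|XY\|_1&\le\|X\|_1\|Y\|_1, & \|XY\|_\psi&\le D\bigl(\|X\|_\psi\|Y\|_1+\|X\|_1\|Y\|_\psi\bigr),\label{eq:prod}\\
\|\cS^c(X)\|_1&\le\delta_N\|X\|_1, & \|\cS^c(X)\|_\psi&\le D\bigl(\|X\|_1+\delta_N\|X\|_\psi\bigr).\label{eq:Sc}
\end{align}
For the two bounds on the right we used $\psi(r/2)\le D\psi(r)$. In (\ref{eq:prod}), one of $|x-u|$ and $|u-y|$ is at least $|x-y|/2$. In (\ref{eq:Sc}), either $|x-v|+|u-y|\ge|x-y|/2$, and we use $\frac1N\sum_{u,v}\tilde X_{uv}\le\|X\|_1$, or $|u-v|\ge|x-y|/2$, and we use (\ref{eq:delta}).

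By (\ref{eq:G}), $\|G\|_1\le C_0$ for a constant $C_0$. For large $N$, (\ref{eq:prod}) and (\ref{eq:Sc}) show that $X\mapsto G+G\cS^c(X)X$ is a contraction of the ball $\|X\|_1\le2C_0$. Its fixed point satisfies $X^{-1}=B-\cS^c(X)$. Since $M^{-1}=B-\cS^c(M)$, we get $M-X=M\cS^c(M-X)X$. By (\ref{eq:crossHS}),
\[
\|M-X\|_{\HS}\le2C_0K\delta_N\|M-X\|_{\HS}.
\]
So $M=X$ for large $N$, and $\|M\|_1\le2C_0$. Finally, applying (\ref{eq:G})--(\ref{eq:Sc}) to $M=G+G\cS^c(M)M$ gives $\|M\|_\psi\le C+C\delta_N\|M\|_\psi$. This proves (\ref{eq:main}).

(b) We choose vectors $\mathbf{a},\mathbf{b}\in\mathbb{R}^N$ as follows. If $N\psi(N)$ is unbounded, let $a_u=b_u=\min\{\psi(N),N^{-1/2}\}$. Then $\mathbf{a}^T\mathbf{b}/\psi(N)=\min\{N\psi(N),1/\psi(N)\}$. If $N\psi(N)$ is bounded, let $a_u=\psi(u)$ and $b_u=\psi(N)$. Then $\mathbf{a}^T\mathbf{b}/\psi(N)=\sum_{u=1}^N\psi(u)$. In both cases the vectors have bounded norms and $\mathbf{a}^T\mathbf{b}/\psi(N)$ is unbounded.

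The matrix $P=e_1\mathbf{a}^T+\mathbf{a}e_1^T+e_N\mathbf{b}^T+\mathbf{b}e_N^T$ satisfies $0\le P_{xy}\le4\psi(|x-y|)$ and $\|P\|\le p$ for a constant $p$. Let $T=t(2pI-P)$, with $t>0$ small and fixed. Then $\cS_T$ is flat and has decay $\psi$. The measure $V$ is even, so $M(i)=iY$ with $Y=\int(1+\tau^2)^{-1}V(\dd\tau)$. In particular $c'I\le Y\le I$ with $c'>0$ independent of $N$. Equation (\ref{eq:MDE}) becomes
\[
Y^{-1}=I+\cS_T(Y)=\beta I-\alpha P,\qquad \alpha=t\langle Y\rangle,\quad \beta=1+2p\alpha+\langle TY\rangle.
\]
Both $\alpha$ and $\beta$ are bounded above and away from zero, and $\alpha\|P\|<\beta$. All terms of the Neumann series for $Y$ have nonnegative entries, so
\[
Y_{1N}\ge\alpha^2\beta^{-3}(P^2)_{1N}\ge\alpha^2\beta^{-3}\,\mathbf{a}^T\mathbf{b}.
\]
Since $\psi(N-1)\le D\psi(N)$, the claim follows.
\end{proof}

\subsection{Optimal bounds for exponential decay}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
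Put $\gamma_0=a/(1+\varepsilon)$ and $k_\gamma(n)=e^{-\gamma|n|}$, $n\in\mathbb{Z}$. The Fourier series of $k_\gamma$ is $\sinh\gamma/(\cosh\gamma-\cos\theta)$. As $\gamma$ runs over $(0,a)$, the number $\lambda_\gamma=(\cosh a-\cosh\gamma)/\sinh a$ runs over all $\lambda>0$ with $\lambda\sum_nk_a(n)<1$. Comparing Fourier series, we find
\begin{equation}\label{eq:u}
u_\gamma:=\sum_{m\ge0}\lambda_\gamma^mk_a^{*m}=\delta_0+\frac{\cosh a-\cosh\gamma}{\sinh\gamma}k_\gamma,\qquad
c\,(k_a*u_\gamma)(0)=\lambda_\gamma F(\gamma).
\end{equation}

(a) Choose $\gamma\in(\gamma_0,a)$ with $F(\gamma)<R$. Consider the convolution algebra of even sequences with norm $\sum_n|u(n)|e^{\gamma_0|n|}$. For large $N$, the contraction principle gives a nonnegative solution of
\[
u=u_\gamma+\frac{c}{RN}\,u_\gamma*k_a*k_a*u*u,
\]
and $u\to u_\gamma$ in this norm as $N\to\infty$. By (\ref{eq:u}), $c\,(k_a*u)(0)\le\lambda_\gamma R$ for large $N$. Convolving the equation with $\delta_0-\lambda_\gamma k_a$, we obtain
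\begin{equation}\label{eq:super}
u\ge\delta_0+R^{-1}u*\bar u,\qquad \bar u:=c\,(k_a*u)(0)\,k_a+\frac cN\,k_a*u*k_a.
\end{equation}

Let $|\cS|$ be the operator with entries $|\cS_{xu,vy}|$. By (\ref{eq:direct}) and (\ref{eq:cross}), the bound $0\le B_{xy}\le u(x-y)$ implies $|\cS|(B)_{xy}\le\bar u(x-y)$. By (\ref{eq:Laurent}), the partial sums $U_n=\sum_{k\le n}R^{-k}|C_k|$ satisfy $U_{n+1}\preceq I+R^{-1}U_n|\cS|(U_n)$. Induction and (\ref{eq:super}) give $(U_n)_{xy}\le u(x-y)\le Ce^{-\gamma_0|x-y|}$, which is (\ref{eq:radius}). For a data pair, $C_k=V_{2k}$ then forces $\Sigma\subset[-\sqrt R,\sqrt R]$, so the sum of the series is $M(z)$ for $|z|^2>R$.

(b) The matrix $T_{xy}=k_a(x-y)$ is positive definite. Let $\cS(B)=c\langle TB\rangle T$, the covariance operator of $\sqrt c\,T^{1/2}XT^{1/2}$ with $X$ a GUE matrix. Its entries are $\frac cNT_{xy}T_{vu}$, so it has decay $ce^{-r/l}$ and $C_k\succeq0$.

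Suppose that (\ref{eq:radius}) holds for infinitely many $N$. Then $U=\sum_kR^{-k}C_k$ satisfies $U=I+\lambda^{(N)}UT$, where $\lambda^{(N)}=c\langle TU\rangle/R$ is bounded and at least $c/R$. Pass to a subsequence with $\lambda^{(N)}\to\lambda>0$. For every $n$ we have $U\succeq\sum_{m\le n}(\lambda^{(N)}T)^m$. Also $(T^m)_{xy}\to k_a^{*m}(x-y)$ if $x-y$ is fixed and both $x$ and $N-x$ tend to infinity. Letting $N\to\infty$ and then $n\to\infty$, we see that $u=\sum_m\lambda^mk_a^{*m}$ obeys
\[
u\le Ck_{\gamma_0},\qquad \lambda R\ge c\,(k_a*u)(0).
\]
Since $u$ is summable, $\lambda=\lambda_\gamma$ and $u=u_\gamma$ for some $\gamma\in(0,a)$. By (\ref{eq:u}), the first inequality gives $\gamma\ge\gamma_0$, and the second gives $R\ge F(\gamma)\ge R_*(l,\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) Let $f=M_{xy}$, $r=|x-y|$ and $d=d(z)$. Apply Theorem \ref{thm:main} with $K=1$, $g(t)=t/(2l)$ and $\psi(t)$ a suitable multiple of $(1+t)^{-2}$. It gives $C_0\ge1$ and $\gamma_1>0$ such that $|f(\zeta)|\le C_0e^{-\gamma_1r}$ for $|\im\zeta|\ge1$. In the two strips $d/8\le|\im\zeta|\le1$ we have $|f|\le8/d$. By the three lines theorem,
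\[
|f(\zeta)|\le\frac{8C_0}{d}e^{-\gamma_1dr/8}\qquad\text{for }|\im\zeta|\ge d/4.
\]
This bound holds on at least one third of the circle $|\zeta-z|=d/2$. On the closed disc, $f$ is holomorphic and $|f|\le2/d$. Since $\log|f|$ is subharmonic, $|f(z)|\le8C_0d^{-1}e^{-\gamma_1dr/24}$.

(b) Replacing $\cS$ by $t^2\cS$ replaces $M(z)$ by $t^{-1}M(z/t)$. So it is enough to give an example for one value of $c$. Let $n=\lfloor\sqrt N\rfloor$, let $\Delta$ be the adjacency matrix of the path $[n]$, and put $P=(4+\Delta)\oplus0$ and $T=\frac12I+P$. The matrix $T$ is tridiagonal and $\frac12\le T\le\frac{13}2$, so $\cS_T$ is flat and has the required decay.

Fix $z=\frac52+i\eta$ and put $m_N=\langle M\rangle$. Then
\[
M=-\bigl(z+m_N+\langle PM\rangle+m_NP\bigr)^{-1},\qquad |\langle PM\rangle|\le\frac{6n}{N\eta}\to0.
\]
Taking the trace gives $m_N=-(z+m_N)^{-1}+o(1)$. Hence $m_N\to m$, the root of $m^2+zm+1=0$ with $\im m>0$. On the first $n$ coordinates, $M$ differs by $o(1)$ in norm from $-m^{-1}(\Delta-\zeta)^{-1}$, where $\zeta=m^{-2}-4\notin\mathbb{R}$. Near $x_N=\lceil n/2\rceil$, the entries of $(\Delta-\zeta)^{-1}$ converge to those of the corresponding resolvent on $\mathbb{Z}$. Thus
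\[
\lim_{N\to\infty}M_{x_N,x_N+r}=-\frac{q^r}{m(q-q^{-1})},\qquad q+q^{-1}=\zeta,\quad|q|<1.
\]
As $\eta\to0$ we have $m=-\frac12+O(\eta)$, so $\zeta=O(\eta)$ and $q=\pm i+O(\eta)$. This proves the claim.
\end{proof}

\section{Convergence of the moments and of the spectrum}\label{sec:moments}

Throughout this section (A) and (B) hold with a summable profile $\phi$, which need not be doubling. We have $\Sigma\subset[-L,L]$ with $L=2\sqrt\Phi$. Part (a) of Theorem \ref{thm:random} will be deduced from the following statement.

\begin{prp}\label{prp:moments}
For every positive integer $k$
\[
\lim_{N\to\infty}\ \sup_{\|\bu\|=\|\bv\|=1}\E|\bu^*(H^k-V_k)\bv|^2=0.
\]
\end{prp}

For part (b) we expand around the Gaussian matrix with the same covariance and show that each correction is controlled by the spectrum of that matrix. The general idea of locating the spectrum through the terms of an expansion of expected traces comes from work on strong convergence; see \cite{CGTH} and the references there.

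\subsection{Notation}

Let $\Pi_n$ be the set of partitions of $[n]$ without singletons, and let $E_\alpha$, $\alpha\in[N]^2$, be the matrix units. For $\pi\in\Pi_n$ define
\[
\val_\pi(B_0,\ldots,B_n)=N^{-n/2}\sum_{\alpha_1,\ldots,\alpha_n}\ \prod_{P\in\pi}\kappa(w_{\alpha_i}\mid i\in P)\ B_0E_{\alpha_1}B_1\cdots E_{\alpha_n}B_n.
\]
For deterministic matrices $B_i$, the moment-cumulant formula reads
\begin{equation}\label{eq:mc}
\E B_0HB_1\cdots HB_n=\sum_{\pi\in\Pi_n}\val_\pi(B_0,\ldots,B_n).
\end{equation}
A block $\{i,i+1\}$ can be removed from $\pi$ without changing the value, if $B_{i-1},B_i,B_{i+1}$ are replaced by the single matrix $B_{i-1}\cS(B_i)B_{i+1}$. The sum of $\val_\pi(I,\ldots,I)$ over the noncrossing pairings of $[n]$ equals $V_n$. Indeed, sorting these pairings by the partner of $n$ gives the recursion (\ref{eq:Laurent}).

We write $\|B\|_+$ for the operator norm of $|B|$. This norm is submultiplicative and dominates $\|B\|$. Let $\upsilon^2$ be the operator norm of the $N^2\times N^2$ matrix $(N^{-1}\E w_\alpha\overline{w_{\alpha'}})$. By (B) and the Schur test,
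\begin{equation}\label{eq:v}
\upsilon^2\le\frac CN\sum_{r=0}^{2N}(r+1)\phi(r)\to0.
\end{equation}

\subsection{Estimates on the cumulant expansion}

The following lemma is the reason why summability in one dimension is enough. We sum along antidiagonals, as one does for random Hankel matrices \cite{BDJ}.

\begin{lem}\label{lem:anti}
Put $\beta_k=2c_kk^{k-2}\Phi^{k-1}$. For every $\pi\in\Pi_n$
\[
\|\val_\pi(B_0,\ldots,B_n)\|_+\le\prod_{i=0}^n\|B_i\|_+\prod_{P\in\pi}\beta_{|P|}N^{1-|P|/2}.
\]
\end{lem}

\begin{proof}
For $\alpha=(x,y)$ put $\sigma(\alpha)=x+y$. Then $|\sigma(\alpha)-\sigma(\alpha')|\le\rho(\alpha,\alpha')$. The matrix $J_\sigma=\sum_{\sigma(\alpha)=\sigma}E_\alpha$ is a partial permutation matrix, so $\|J_\sigma\|\le1$. Bounding the maximum in (B) by a sum, we get
\[
|\val_\pi|\preceq N^{-n/2}\sum_{\sigma_1,\ldots,\sigma_n=2}^{2N}\ \prod_{P\in\pi}\Bigl(c_{|P|}\sum_\Gamma\prod_{\{i,j\}\in E(\Gamma)}\phi(|\sigma_i-\sigma_j|)\Bigr)|B_0|J_{\sigma_1}|B_1|\cdots J_{\sigma_n}|B_n|,
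\]
where $\Gamma$ runs over the $|P|^{|P|-2}$ trees on $P$. Each matrix product has norm at most $\prod_i\|B_i\|_+$. For a fixed tree, summing the variables $\sigma_i$, $i\in P$, from the leaves to the root gives at most $2N\Phi^{|P|-1}$.
\end{proof}

\begin{rem}
The lemma gives $\|\E H^n\|\le C(n)$. By Markov's inequality, the bound $\mathbb{P}(\|H\|>N^\varepsilon)\le C(\varepsilon,\nu)N^{-\nu}$ of \cite{R} therefore holds for every summable $\phi$ and arbitrary constants $c_k$.
\end{rem}

\begin{lem}\label{lem:crossing}
If $\pi\in\Pi_n$ is fixed and is not a noncrossing pairing, then $\|\val_\pi(B_0,\ldots,B_n)\|\to0$ as $N\to\infty$, uniformly over matrices with $\|B_i\|_+\le1$.
\end{lem}

\begin{proof}
If some block has at least three elements, use Lemma \ref{lem:anti}. Otherwise $\pi$ is a crossing pairing. Lemma \ref{lem:anti} gives $\|\cS(B)\|_+\le\beta_2\|B\|_+$, so blocks $\{i,i+1\}$ can be removed at the cost of a constant factor. We may thus assume that $\pi$ is nonempty and has no such block.

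Let $Q_{xy}=(\phi(|x-y|)/N)^{1/2}$. Then $\|Q\|_{\HS}^2\le\Phi$. Also $\|Q\|\le2N^{-1/2}\sum_{r<N}\phi(r)^{1/2}\to0$, because $r\phi(r)\to0$. Since $\phi(r+r')^2\le\phi(r)\phi(r')$,
\[
N^{-1}|\kappa(w_{xu},w_{vy})|\le Q_{xy}Q_{uv}+Q_{xv}Q_{uy}.
\]
Insert this bound into $|\val_\pi|$ and expand it into $2^{n/2}$ terms. In each term, every summation index occurs in one factor $Q$ and one factor $|B_i|$. As for the summation graphs of \cite{D}, the factors form several cycles and one path, which joins the two outer indices.

A cycle with a single $Q$ would require a block $\{i,i+1\}$. So each cycle is the trace of a product of $q\ge2$ factors $Q$ and some factors $|B_i|$ or $|B_i|^T$. It is at most $\|Q\|_{\HS}^q$. The path is a product of the same kind with $q\ge1$ factors $Q$, and its norm is at most $\|Q\|^q\to0$.
\end{proof}

Let $X$ be the centered Gaussian Hermitian matrix with the same covariance as $H$. It also satisfies (A) and (B). For $j\ge0$ define a linear functional $\Theta_j$ on polynomials as follows: $\Theta_j(t^n)$ is the sum of $\Tr\val_\pi(I,\ldots,I)$ over those $\pi\in\Pi_n$ in which exactly $j$ points lie in blocks of size at least three. By (\ref{eq:mc}),
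\begin{equation}\label{eq:Theta}
\E\Tr p(H)=\sum_{j=0}^{\deg p}\Theta_j(p).
\end{equation}

\begin{lem}\label{lem:Gauss}
For every polynomial $p$, $j\ge0$ and $\delta>0$, with the convention $0^0=1$,
\[
|\Theta_j(p)|\le N^2(j^3/\delta)^j\ \E\|H\|^j\cdot\E\max\{|p(\zeta)|\mid\zeta\in\mathbb{C},\ \dist(\zeta,\spec X)\le\delta\}.
\]
\end{lem}

\begin{proof}
Fix the $j$ points and their partition, and sum over the pairings of the remaining points by Wick's formula. This gives
\[
\Theta_j(t^n)=\sum_\pi\ \sum_{n_0+\ldots+n_j=n-j}\E\Tr\val_\pi(X^{n_0},\ldots,X^{n_j}),
\]
where $\pi$ runs over the partitions of $[j]$ into blocks of size at least three.

As in \cite{BH}, we express cumulants through independent copies. For a partition $\pi'$ of $[j]$, attach a copy of $H$ to each block, with all copies independent of each other and of $X$. Let $H_i$ be the copy attached to the block containing $i$. M\"obius inversion gives
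\[
\val_\pi(B_0,\ldots,B_j)=\sum_{\pi'\text{ refining }\pi}\mu(\pi',\pi)\,\E B_0H_1B_1\cdots H_jB_j,\qquad|\mu(\pi',\pi)|\le j^j.
\]
Put $G_\zeta=(\zeta-X)^{-1}$. Expanding at infinity shows that
\[
\sum_{n_0+\ldots+n_j=n-j}X^{n_0}H_1X^{n_1}\cdots H_jX^{n_j}=\frac1{2\pi i}\oint\zeta^nG_\zeta H_1G_\zeta\cdots H_jG_\zeta\,\dd\zeta
\]
for any contour that winds once around $\spec X$. Therefore
\[
\Theta_j(p)=\sum_{\pi,\pi'}\mu(\pi',\pi)\,\E\frac1{2\pi i}\oint p(\zeta)\Tr\bigl(G_\zeta H_1G_\zeta\cdots H_jG_\zeta\bigr)\dd\zeta.
\]
For each realization of $X$, take the boundary of the $\delta$-neighbourhood of $\spec X$ as the contour. Its length is at most $2\pi\delta N$, and $\|G_\zeta\|\le1/\delta$ on it. There are at most $j^{2j}$ pairs $(\pi,\pi')$, and $\E\prod_i\|H_i\|\le\E\|H\|^j$ by H\"older's inequality. The claim follows by independence.
\end{proof}

The last lemma is deterministic. Its proof is close to the characterizations of the self-consistent spectrum in \cite{AltEK}.

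\begin{lem}\label{lem:mass}
For every $\varepsilon\in(0,1)$ there is $\eta>0$, depending only on $\varepsilon$ and $\Phi$, such that $\|V([E_0-2\varepsilon,E_0+2\varepsilon])\|>\eta^2$ for all $E_0\in\Sigma$.
\end{lem}

\begin{proof}
Suppose that the inequality fails for some $E_0\in\Sigma$ and $\eta\in(0,1)$. The constants below depend only on $\varepsilon$ and $\Phi$. Fix a real $E$ with $|E-E_0|<\varepsilon$ and put
\[
M_t=M(E+it),\qquad Y_t=\frac{\im M_t}{t}=\int\frac{V(\dd\tau)}{(\tau-E)^2+t^2}>0.
\]
Then $\|Y_\eta\|\le1+\varepsilon^{-2}$, and (\ref{eq:V}) gives $\|\partial_tM_t\|\le\|Y_t\|$. The imaginary part of (\ref{eq:MDE}) is
\begin{equation}\label{eq:Y}
Y_t=M_t^*M_t+M_t^*\cS(Y_t)M_t.
\end{equation}
Hence $\|M_\eta\|\le C$, and then $\|M_\eta^{-1}\|\le C$ by (\ref{eq:MDE}). By (\ref{eq:Y}) at $t=\eta$, there are $a_1,a_2>0$ such that
\[
M_t^*\cS(Y_\eta)M_t\le Y_\eta-a_1I\qquad\text{whenever }\|M_t-M_\eta\|\le a_2.
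\]
For such $t$, let $\lambda$ be the smallest number with $Y_t\le\lambda Y_\eta$. By (\ref{eq:Y}), $Y_t\le\lambda Y_\eta+(\|M_t\|^2-\lambda a_1)I$. Minimality forces $\lambda\le\|M_t\|^2/a_1$, so $\|Y_t\|\le C'$.

If $C'\eta<a_2$, the bound on $\partial_tM_t$ and continuity show that $\|M_t-M_\eta\|\le a_2$ for all $0<t\le\eta$. Then $\|\im M(E+it)\|\le C't$ for these $t$ and all $|E-E_0|<\varepsilon$. By Stieltjes inversion, $V$ vanishes near $E_0$, which is impossible. So the inequality holds for every $\eta<\min\{1,a_2/C'\}$.
\end{proof}

\subsection{Proofs of Proposition \ref{prp:moments} and Theorem \ref{thm:random}}

\begin{proof}[Proof of Proposition \ref{prp:moments}]
By (\ref{eq:mc}) and Lemma \ref{lem:crossing}, $\|\E H^k-V_k\|\to0$. Next,
\[
\E|\bu^*H^k\bv|^2=\bu^*\E\bigl[H^k\bv\bv^*H^k\bigr]\bu.
\]
Since $\|\bv\bv^*\|_+=1$, the same lemma shows that only noncrossing pairings of $[2k]$ matter. Those that do not connect the two halves of $[2k]$ sum to $|\bu^*V_k\bv|^2$.

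In any other noncrossing pairing, the innermost connecting pair produces a factor $\cS(\mathbf{a}\mathbf{b}^*)$ with $\|\mathbf{a}\|,\|\mathbf{b}\|\le C$. The value of the pairing is obtained from this factor by applying $\cS$ and multiplying by bounded matrices, a bounded number of times. For unit vectors $\mathbf{x},\mathbf{y}$ we have $\E|\mathbf{x}^*H\mathbf{y}|^2\le\upsilon^2$. So the Cauchy--Schwarz inequality gives $\|\cS(\mathbf{a}\mathbf{b}^*)\|\le C\upsilon^2$, which tends to zero by (\ref{eq:v}). Thus $\E|\bu^*H^k\bv|^2=|\bu^*V_k\bv|^2+o(1)$ uniformly in $\bu$ and $\bv$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
(a) By polarization it suffices to treat a sequence of unit vectors $\bu=\bv=\bu_N$. The probability measures $\bu^*V\bu$ are supported in $[-L,L]$. So every subsequence has a further subsequence along which they converge weakly to some $\mu$. By Proposition \ref{prp:moments}, the moments of the spectral measure of $H$ at $\bu$ then converge in probability to those of $\mu$. Since $\mu$ has compact support, $\bu^*f(H)\bu\to\int f\,\dd\mu$ in probability, and also in $L^1$ because $f$ is bounded. This proves (a).

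(b) Put $\ell=\log N$. Below, $N$ is large and the constants do not depend on it. We have $|\Pi_n|\le n^n$, and $|P|/2-1\ge|P|/6$ for $|P|\ge3$. So Lemma \ref{lem:anti} and the bound on $c_k$ give
\begin{equation}\label{eq:tail}
|\Theta_j(t^n)|\le n^{Cn}N^{1-j/6}.
\end{equation}
Apply (\ref{eq:Theta}) and (\ref{eq:tail}) to an even power between $\ell^2$ and $2\ell^2$, and use H\"older's inequality. This works for both $H$ and $X$, and gives
\begin{equation}\label{eq:crude}
\max\{\E\|H\|^n,\ \E\|X\|^n\}\le\ell^{Cn}\qquad\text{for }n\le\ell^2.
\end{equation}

For $X$ we use \cite[Theorem 2.1]{BBH}. It states that for every $t\ge0$, with probability at least $1-e^{-t^2}$, all eigenvalues of $X$ lie within distance
\[
C\bigl(\upsilon^{1/2}\|\E X^2\|^{1/4}\ell^{3/4}+\upsilon t\bigr)
\]
of the spectrum of the free model of $X$, where $C$ is universal. (We have bounded the parameter $\sigma_*$ of \cite{BBH} by $\upsilon$.) That spectrum is $\Sigma$, because the moments of the free model in its faithful trace are the sums over noncrossing pairings, which equal $\langle V_n\rangle$. By (\ref{eq:v}) and the assumption on $\phi$, $\upsilon^2=o(\ell^{-3})$. Taking $t=\ell^{3/2}$, we obtain
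\begin{equation}\label{eq:BBH}
\mathbb{P}\bigl(\spec X\not\subset\Sigma+[-\varepsilon/4,\varepsilon/4]\bigr)\le e^{-\ell^3}.
\end{equation}

Let $\Sigma'$ be the union of the intervals $[i\varepsilon/4,(i+1)\varepsilon/4]$, $i\in\mathbb{Z}$, that meet $\Sigma+[-\varepsilon/4,\varepsilon/4]$. Then $\Sigma'\subset\Sigma+[-\varepsilon/2,\varepsilon/2]$. There is a polynomial $q$, nonnegative on $\mathbb{R}$, with $q\le\frac13$ on $\Sigma'$ and $q\ge1$ at all real points at distance at least $\varepsilon/2$ from $\Sigma'$. Indeed, take $q(t)=q_0(t)^2+(t/(L+\varepsilon))^{2k}$, with $q_0$ given by the Weierstrass theorem on $[-L-\varepsilon,L+\varepsilon]$ and $k$ large. Choose $\delta\in(0,1)$ so that $|q|\le\frac12$ on the closed complex $\delta$-neighbourhood of $\Sigma'$. Only finitely many sets $\Sigma'$ occur as $N$ varies, so we can take $(q,\delta)$ from a fixed finite list.

Put $p=q^m$ with $m=\lceil2(\nu+4)\ell\rceil$. The probability in (\ref{eq:outliers}) is at most $\E\Tr p(H)$. By (\ref{eq:crude}), (\ref{eq:BBH}) and the Cauchy--Schwarz inequality,
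\[
\E\max_{\dist(\zeta,\spec X)\le\delta}|p(\zeta)|\le2^{-m}+e^{-\ell^3/2}\ell^{C\ell}\le2N^{-\nu-4}.
\]
Lemma \ref{lem:Gauss} and (\ref{eq:crude}) now give
\[
\sum_{j\le\sqrt\ell}|\Theta_j(p)|\le\ell^{C\sqrt\ell}N^{-\nu-2}\le N^{-\nu-1}.
\]
The degree of $p$ is at most $C\ell$, and the absolute values of its coefficients sum to at most $C^\ell$. So (\ref{eq:tail}) gives
\[
\sum_{j>\sqrt\ell}|\Theta_j(p)|\le\exp\bigl(C\ell\log\ell-\ell^{3/2}/6\bigr)\le N^{-\nu-1}.
\]
Together with (\ref{eq:Theta}), this proves (\ref{eq:outliers}).

It remains to show that every point of $\Sigma$ is close to an eigenvalue. Let $\varepsilon\in(0,1)$ and fix a finite $\varepsilon$-net $\{t_i\}$ of $[-L,L]$. Choose continuous functions $0\le f_i\le1$ with $f_i(t)=1$ for $|t-t_i|\le3\varepsilon$ and $f_i(t)=0$ for $|t-t_i|\ge4\varepsilon$. If $\dist(t_i,\Sigma)\le\varepsilon$, then $\|\int f_i\,\dd V\|>\eta^2$ by Lemma \ref{lem:mass}. Apply (a) to a top eigenvector of this matrix. It shows that, with probability tending to one, $f_i(H)\ne0$ for all such $i$. On this event $\Sigma\subset\spec H+[-5\varepsilon,5\varepsilon]$. Hence the Hausdorff distance tends to zero in probability. The statement about $\|H\|$ follows because $\Sigma=-\Sigma$.
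\end{proof}

\end{document}
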